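# A COMPARISON THEOREM FOR GERM-GRAIN MODELS WITH DEPENDENT GRAINS AND ITS APPLICATION TO HORVITZ-THOMPSON TYPE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary germ-grain models built from a Poisson process by a local rule whose random range has a stretched exponential tail. We compare such a model with the Poisson model that has the same intensity and typical grain, independent grains, and i.i.d. symmetric weights with stretched exponential tails. Our main theorem states that all centred vector-valued sums over the grains are dominated in convex order by the corresponding weighted Poisson sums if and only if rare grains seldom occur in large groups. Under this condition the Horvitz-Thompson type empirical process converges weakly on every countable Donsker class of the typical grain, in convex windows whose volume is polynomially bounded in the inradius. No further entropy, smoothness or moment assumption is needed, and a conservative Kolmogorov-Smirnov test holds with one critical value for all real characteristics. We verify the condition for finite-time sequential packings of bounded grains, clumps of subcritical Boolean models of equal balls, Poisson-Delaunay tessellations and the planar Poisson-Voronoi tessellation. For Poisson-Voronoi cells centred at their nuclei in dimension $d\ge3$, the central limit theorem fails for some square integrable characteristic.

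*Keywords:* germ-grain model, random tessellation, convex order, Donsker class, Horvitz-Thompson type estimator, stabilization, Kolmogorov-Smirnov test

*Mathematics Subject Classification 2020:* Primary 60D05, 60F17; Secondary 60E15, 60G55, 62G30

## 1 Introduction and Preliminaries

Let
$$\Xi=\bigcup_{i\ge1}(\Xi_i+X_i)\tag{1.1}$$
be a stationary germ-grain model in $\mathbb R^d$, $d\ge2$. It is generated by the point process $\Phi=\sum_i\delta_{(X_i,\Xi_i)}$ on $\mathbb X=\mathbb R^d\times\mathcal K'$, where $\mathcal K'$ is the space of non-empty compact sets. The germ process $\Psi=\sum_i\delta_{X_i}$ is simple and has intensity $\lambda\in(0,\infty)$. The typical grain has distribution $Q$, so $\Phi$ has intensity measure $\mu=\lambda\,\mathrm dx\,Q(\mathrm dK)$. We write $Qh=\int h\,\mathrm dQ$, $\|K\|=\max_{y\in K}|y|$, $W\ominus\check K=\{x:x+K\subseteq W\}$, and $b(x,r)$ for a closed ball.

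The model is observed in convex bodies $W_n$ whose volumes $|W_n|$ and inradii $\rho_n$ satisfy
$$\rho_n\to\infty,\qquad |W_n|=O(\rho_n^{\,q})\quad\text{for some }q<\infty .\tag{1.2}$$
The Horvitz-Thompson type estimator of $Qh$ and its empirical process are
$$\hat Q_nh=\frac1{\hat\lambda_n}\sum_{i\ge1}\frac{\mathbf 1\{X_i+\Xi_i\subseteq W_n\}}{|W_n\ominus\check\Xi_i|}\,h(\Xi_i),\qquad Y_n(h)=\sqrt{\Psi(W_n)}\,(\hat Q_nh-Qh).\tag{1.3}$$
Here $\hat\lambda_n$ is the same sum with $h=1$, and $0/0=0$.

Heinrich and Pawlas [12] treated grains that are i.i.d. and independent of the germs. For the indicators $h=\mathbf 1\{f\le t\}$, $t\in\mathbb R^m$, they showed that $Y_n$ has the same limit as for an i.i.d. sample. They also noted that independence fails for random tessellations and is doubtful for the pores in their own data, and they proposed such models for future study.

Much is now known for dependent grains. There are $\chi^2$-tests under $\beta$-mixing [11]. Minus-sampling estimators for weighted Poisson-Voronoi tessellations are asymptotically normal under moments of order above four [9]. Central limit theorems for stabilizing functionals hold under moments of order above two [16], [20]. Functional limit theorems for one-parameter families of indicators are proved in [14], and in [2] for Laguerre tessellations. For absolutely regular sequences, general classes of functions are treated under bracketing entropy conditions [8]. Each of these results imposes its own hypotheses on the characteristics.

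We ask instead when the dependent grains are as good as independent ones *for all characteristics at once*. We answer this within the following class of models.

**Assumption (S).** There are a Poisson process $\eta$ on $\mathbb R^d$, stationary and possibly independently marked, and *ranges* $R_i\ge\|\Xi_i\|$ with the following properties.

- $\Phi^*=\sum_i\delta_{(X_i,\Xi_i,R_i)}$ is a measurable function of $\eta$ that commutes with translations.
- For each cube $B$, the restriction of $\Phi^*$ to $\{(x,K,r):b(x,r)\subseteq\operatorname{int}B\}$ is a.s. a measurable function of $\eta|_B$.
- The typical range satisfies $\mathsf P(R_0>t)\le a\exp(-t^\beta)$ for some $a,\beta>0$ and all $t>0$.

This is a version of the usual stabilization hypothesis. The deciding condition concerns only the number of grains in a single set.

**Condition (R).** There are $a,\alpha>0$ such that
$$\mathsf P(\Phi(A)\ge s)\le a\,\mu(A)\exp(-s^\alpha)\quad\text{for all }s\ge1\text{ and all measurable }A\subseteq\mathbb X\text{ with }\mu(A)\le1 .$$

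In Section 2 we prove that, under (S), condition (R) is equivalent to a comparison in convex order with independent grains (Theorem 1). Section 3 deduces that every countable $Q$-Donsker class is a Donsker class for (1.3) (Theorem 2). Section 4 gives the Kolmogorov-Smirnov test. In Section 5 we verify (S) and (R) for four standard models (Theorem 3) and show that (S) alone does not suffice (Theorem 4).

For integrable random vectors we write $V\preceq V'$ if $\mathsf EG(V)\le\mathsf EG(V')$ for every convex $G\ge0$. The letters $\varepsilon,\varepsilon_i$ denote independent fair signs. We use four standard consequences of convexity and Fatou's lemma, cf. [21].

(a) $\mathsf E[V\mid\mathcal G]\preceq V$ for every $\sigma$-field $\mathcal G$.

(b) If $\mathsf ET=0$, the set of all $V\preceq T$ contains $0$ and is closed under averages and $L^1$-limits.

(c) $\sum_i(V_i-\mathsf EV_i)\preceq2\sum_i\varepsilon_iV_i$ for independent $V_i$.

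(d) $\sum_i\varepsilon_i\theta_iv_i\preceq\sum_i\varepsilon_i\theta_i'v_i$ for fixed vectors $v_i$ and numbers with $|\theta_i|\le|\theta_i'|$.

Constants $c,C$ depend only on the model and may change from line to line.

## 2 Rare Grains and the Comparison Theorem

Let $\sum_i\delta_{(X_i',\Xi_i')}$ be a Poisson process with intensity measure $\mu$. Independently of it, let $\xi_1,\xi_2,\dots$ be i.i.d. copies of
$$\xi=c_0\,\varepsilon\,\chi^{p},\tag{2.1}$$
where $\chi$ is standard exponential and independent of $\varepsilon$. Put $T(g)=\sum_i\xi_i\,g(X_i',\Xi_i')$.

**Theorem 1:** *Assume (S). Then (R) holds if and only if there are constants $c_0,p>0$ in (2.1) such that*
$$\sum_{i\ge1}g(X_i,\Xi_i)-\int g\,\mathrm d\mu\ \preceq\ T(g)\tag{2.2}$$
*for all $m\ge1$ and all $\mu$-integrable $g:\mathbb X\to\mathbb R^m$.*

The constants do not depend on $m$, so (2.2) controls suprema over arbitrary countable families of functions.

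We prepare the proof with three lemmas. The first compares independent clusters of grains with $T(g)$. For $\gamma>0$ let $\psi(s)=\exp(s^\gamma)$.

**Lemma 1:** *Let $g$ be $\mu$-integrable and vanish outside a set of finite measure. Let $t\ge1$ and $\ell\in\mathbb N$. Let $\Gamma_1,\dots,\Gamma_n$ be finite point processes on $\mathbb X$ whose points carry random coefficients $\theta(z)\in[-t,t]$. Suppose that these $n$ marked processes are independent and that*
$$\sum_i\mathsf E\big[\Gamma_i(A)\,\psi(t\,\Gamma_i(A))\big]\le\ell\,\mu(A)\quad\text{for all measurable }A.\tag{2.3}$$
*Then the sums $V_i=\sum_{z\in\Gamma_i}\theta(z)g(z)$ satisfy $\sum_i(V_i-\mathsf EV_i)\preceq T(g)$, with $c_0=16\ell$ and $p=2/\gamma$.*

**Proof:** We first rank the points. Let $A_0$ be a set of finite measure outside which $g=0$, and discard the points outside $A_0$. Given $A_j$, consider the measure
$$A\mapsto\sum_i\mathsf E[\Gamma_i(A)\,\psi(t\,\Gamma_i(A_j))],\qquad A\subseteq A_j .$$
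By (2.3) it has a $\mu$-density and total mass at most $\ell\mu(A_j)$. Let $A_{j+1}\subseteq A_j$ be the set where the density exceeds $2\ell$. Then $\mu(A_{j+1})\le\mu(A_j)/2$, so a.s. no point lies in all the $A_j$.

Number the points of each $\Gamma_i$ so that, for every $j$, those in $A_{j+1}$ precede those outside it. The rank $\nu(z)$ of a point $z\in A_j\setminus A_{j+1}$ is at most $\Gamma_i(A_j)$. Summing over $j$ gives
$$\sum_i\mathsf E\sum_{z\in\Gamma_i\cap A}\psi(t\,\nu(z))\le2\ell\,\mu(A)\quad\text{for all }A.\tag{2.4}$$

Next we keep at most one point of each cluster. Take independent $N_i$ with $\mathsf P(N_i=\nu)=1/(\nu(\nu+1))$, $\nu\ge1$. If $\Gamma_i$ has a point $z$ of rank $N_i$, put $V_i^*=N_i(N_i+1)\theta(z)g(z)$. Otherwise put $V_i^*=0$. Averaging $V_i^*$ over $N_i$ returns $V_i$, so (c) and (a) give
$$\sum_i(V_i-\mathsf EV_i)\preceq2\sum_i\varepsilon_iV_i^*.$$

Replace each $\varepsilon_iV_i^*$ by the sum of a Poisson(1) number of independent copies. The conditional mean of the new total, given the first copies, is $1-\mathrm e^{-1}>1/2$ times the sum of those copies. Hence
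$$\sum_i\varepsilon_iV_i^*\preceq2\sum_{(z,w)\in\Pi}\varepsilon_{z,w}\,w\,g(z),$$
where $\Pi$ is the Poisson process of the selected points $z$ and their weights $w=\nu(\nu+1)|\theta|\le2(t\nu)^2$. By (2.4), its intensity measure gives $A\times(2s^2,\infty)$ mass at most $2\ell\exp(-s^\gamma)\mu(A)$ for $s\ge0$.

Split $\Pi$ into $2\ell$ i.i.d. Poisson processes. By (b), the sum over $\Pi$ is dominated by $2\ell$ times the sum over one part. That part can be obtained by independently marking a Poisson process of intensity $\mu$ with weights $w\ge0$, where $w=0$ means deletion and $\mathsf P(w>2s^2\mid z)\le\exp(-s^\gamma)$. The quantile coupling gives $w_i\le2\chi_i^{2/\gamma}$, with i.i.d. standard exponential $\chi_i$ independent of the points. Now apply (d). □

Assume (S) and (R) in the next two lemmas. Fix $J\in\mathbb N$ and $u\in[0,2^J)^d$. The *cubes of generation* $k=0,\dots,J$ are the sets $u+2^k(v+[0,1)^d)$, $v\in\mathbb Z^d$.

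For $z=(x,K,r)$ let $j(z)=\min\{k\ge0:r\le2^{k-2}\}$. Call $z$ *sampled* if $j(z)\le J$ and $b(x,r)$ lies in the interior of a cube of generation $j(z)$. If $j(z)\le J$ and $u$ is uniformly distributed, this happens with probability
$$\pi(z)=(1-2^{1-j(z)}r)^d\ge2^{-d}.\tag{2.5}$$
For a cube $B$ of generation $k$, let $D_B$ be the set of sampled $z$ with $x\in B$ and $j(z)\le k$. By (S), $\Phi^*\cap D_B$ is a function of $\eta|_B$.

We now assign each sampled $z$ to one cube. A grain that makes a long-range event likely is moved up to a high generation. Let $\mu^*$ be the intensity measure of $\Phi^*$. For an event $\mathcal E$, let the Palm probability $\mathsf P^z(\mathcal E)$ be the $\mu^*$-density of $\mathsf E[\mathbf 1_{\mathcal E}\Phi^*(\cdot)]$.

Starting from generation $J$ and going down, define sets $L_B\subseteq D_B$ and events $\mathcal E_B=\{\Phi^*(L_B)>0\}$ as follows. For $B$ of generation $k$, the set $L_B$ consists of those $z\in D_B$ that have not been assigned to a larger cube and satisfy
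$$j(z)=k,\qquad\text{or}\qquad k<J\ \text{ and }\ \mathsf P^z(\mathcal E_{B'})>4^{-k},$$
where $B'$ is the parent of $B$. The sets $L_B$ partition the sampled points. If $z\in L_B$, we call the generation of $B$ the *level* of $z$. By construction,
$$\mathsf P^z(\mathcal E_B)\le4^{1-k}\quad\text{if }B\text{ has generation }k,\ x\in B,\text{ and }z\text{ has level at most }k-2.\tag{2.6}$$

**Lemma 2:** *Let $\delta=\min(\alpha,\beta)/3$, and let $p_k$ be the supremum of $\mathsf P(\mathcal E_B)$ over generation $k$. Then $p_k\le c\exp(-2^{\delta k})$, uniformly in $J$ and $u$.*

**Proof:** Let $B$ have generation $k\ge1$. Splitting $B$ into $n_k=\lceil\lambda2^{kd}\rceil$ parts of equal volume, we get from (R)
$$\mathsf P(\Psi(B)\ge n_ks)\le a\,n_k\exp(-s^\alpha),\qquad s\ge1.$$
By Markov's inequality,
$$\mathsf P(\mathcal E_B)\le\mu^*(L_B)\le\lambda2^{kd}\,\mathsf P(R_0>2^{k-3})+4^k\,\mathsf E[\Psi(B)\mathbf 1_{\mathcal E_{B'}}],$$
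where the last term is absent for $k=J$. Split the expectation according to whether $\Psi(B)\le2^kn_k$. With $p_{J+1}=0$, this yields
$$p_k\le c\exp(-2^{2\delta k})+C^kp_{k+1}.$$
Iteration gives $p_k\le c\sum_{i\ge k}C^{i^2}\exp(-2^{2\delta i})\le c\exp(-2^{\delta k})$. The case $k=0$ is trivial. □

For $B$ of generation $k$, let $\Gamma_B$ consist of the sampled points of $\Phi^*$ with germ in $B$ and level at most $k$. It is a function of $\eta|_B$. For $A\subseteq\mathbb X$, let $\Gamma_B(A)$ count its points with $(x,K)\in A$. Fix $\gamma=\delta/(4d+4)$.

**Lemma 3:** *Uniformly in $J$, $u$, $k$ and measurable $A\subseteq\mathbb X$,*
$$\sum_{\text{all }B}\mathsf E\big[\mathbf 1_{\mathcal E_B}\Gamma_B(A)\,\psi(\Gamma_B(A))\big]\le c\,\mu(A),\tag{2.7}$$
$$\sum_{B\text{ of generation }k}\mathsf P(\mathcal E_B)\,\mathsf E\big[\Gamma_B(A)\,\psi(2^k\Gamma_B(A))\big]\le c\,\mu(A).\tag{2.8}$$

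**Proof:** Put $Z_B=\Phi(A\cap(B\times\mathcal K'))\ge\Gamma_B(A)$ and $m_B=\mathsf EZ_B$. In each generation the $m_B$ sum to $\mu(A)$. Since $2\gamma<\alpha$, (R) implies
$$\mathsf E[Z^2\exp(Z^{2\gamma})]\le c\,\mathsf EZ\quad\text{whenever }Z=\Phi(A'),\ \mu(A')\le1.\tag{2.9}$$
Split $B$ into $n_k$ parts as before, and bound $Z_B$ by $n_k$ times the largest of the corresponding counts. Then (2.9) and the inequality $2xy\le x^2+y^2$ give
$$\mathsf E[Z_B^2\,\psi(2^kZ_B)^2]\le M_km_B,\qquad M_k=c\,n_k^2\exp\big((2^kn_k)^{2\gamma}\big).$$
As $(2^kn_k)^{2\gamma}\le c\,2^{\delta k/2}$, Lemma 2 shows that $\sum_k(p_kM_k)^{1/2}\le c$. This proves (2.8).

For (2.7), consider first the cubes with $m_B>1$. By the Cauchy-Schwarz inequality each contributes at most $(p_kM_km_B)^{1/2}\le(p_kM_k)^{1/2}m_B$. These terms sum to at most $c\mu(A)$.

Call the remaining cubes *light*. Write $\Gamma_B(A)=N_B'+N_B''$, where $N_B'$ counts the points of level $k-1$ or $k$. By (2.6), $\mathsf E[\mathbf 1_{\mathcal E_B}N_B'']\le4^{1-k}m_B$. For light $B$, (2.9) therefore gives
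$$\mathsf E[\mathbf 1_{\mathcal E_B}N_B''\psi(Z_B)]\le(4^{1-k}m_B)^{1/2}\big(\mathsf E[Z_B\psi(Z_B)^2]\big)^{1/2}\le c\,2^{-k}m_B .$$
These terms also sum to at most $c\mu(A)$.

Finally, each light cube lies in a maximal light cube $B^*$, and the maximal light cubes are disjoint. A point is counted in $N_B'$ for at most two cubes $B$. Hence
$$\sum_{B\subseteq B^*}\mathsf E[N_B'\psi(Z_B)]\le2\,\mathsf E[Z_{B^*}\psi(Z_{B^*})]\le c\,m_{B^*}.$$
Summing over $B^*$ completes the proof. □

**Proof of Theorem 1:** Assume (R), and suppose first that $g(x,K)=0$ for $x$ outside a bounded set. Put
$$H_B=\sum_{z\in\Gamma_B}g(x,K)/\pi(z).$$
For $B$ of generation $k\ge1$, let $H_B^-$ be the sum of $H$ over the children of $B$. We regard $H_B$, $H_B^-$ and $I_B=\mathbf 1_{\mathcal E_B}$ as functions of the Poisson configuration in $B$. Note that $H_B=H_B^-$ when $I_B=0$. Let $S_k$ be the sum of $H_B$ over generation $k$. Thus $S_J$ is the weighted sum over all sampled points.

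*An exchange construction.* Let $\eta_0,\dots,\eta_J$ be independent copies of $\eta$, and put $\zeta_0=\eta_0$. For $k\ge1$, obtain the pair $(\zeta_k,\eta_k')$ from $(\zeta_{k-1},\eta_k)$ by exchanging the two configurations in each cube $B$ of generation $k$ for which
$$I_B(\zeta_{k-1})=1\quad\text{or}\quad I_B(\eta_k)=1.$$
This rule is symmetric in the two configurations and uses only their restrictions to $B$. It therefore preserves the law of a pair of independent copies of $\eta$. By induction, $\eta_1',\dots,\eta_k',\zeta_k$ are independent copies of $\eta$.

A cube without exchange contributes nothing to $S_k(\zeta_k)-S_{k-1}(\zeta_{k-1})$. A cube with exchange contributes $H_B(\eta_k)-H_B^-(\eta_k')$. The indicator of an exchange can be written in two ways:
$$I_B(\eta_k)+I_B(\zeta_{k-1})(1-I_B(\eta_k))=I_B(\eta_k')+I_B(\zeta_k)(1-I_B(\eta_k')).$$
Also $H_B=I_BH_B$ in generation $0$. Telescoping gives
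$$S_J(\zeta_J)=\Sigma_1-\Sigma_2+\sum_{k=1}^J(\Sigma_{3,k}-\Sigma_{4,k}),\tag{2.10}$$
where, with $B$ running over generation $k$,
$$\Sigma_1=\sum_{k=0}^J\sum_B(I_BH_B)(\eta_k),\qquad \Sigma_{3,k}=\sum_BI_B(\zeta_{k-1})\,\big((1-I_B)H_B\big)(\eta_k),$$
$$\Sigma_2=\sum_{k=1}^J\sum_B(I_BH_B^-)(\eta_k'),\qquad \Sigma_{4,k}=\sum_BI_B(\zeta_k)\,\big((1-I_B)H_B^-\big)(\eta_k').$$

Each of these sums, taken by itself, has independent terms, and only finitely many cubes contribute. In $\Sigma_1$ and $\Sigma_2$ the terms are independent even across generations, which is the purpose of the construction.

*Comparison.* Let a bar denote centring. We apply Lemma 1 to the function $2^{d+2}g$. For $\Sigma_1,\Sigma_2$ we take $t=1$, and (2.3) follows from (2.7). For $\Sigma_{3,k},\Sigma_{4,k}$ we take $t=2^k$, and (2.3) follows from (2.8). The coefficients are $\pm t\,2^{-d}/\pi(z)$, which lie in $[-t,t]$ by (2.5). It follows that each of
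$$4\bar\Sigma_1,\qquad-4\bar\Sigma_2,\qquad2^{k+2}\bar\Sigma_{3,k},\qquad-2^{k+2}\bar\Sigma_{4,k}$$
is $\preceq T(g)$, with $c_0$ and $p$ independent of $g,m,J,u,k$. The reciprocals of the factors $4,4,2^{k+2},2^{k+2}$ sum to less than one. Since $\zeta_J$ has the law of $\eta$, (2.10) and (b) yield $\bar S_J(\eta)\preceq T(g)$.

By (2.5), the average of $S_J(\eta)$ over $u$ is $\sum_ig(X_i,\Xi_i)\mathbf 1\{R_i\le2^{J-2}\}$. Averaging over $u$ and letting $J\to\infty$, we obtain (2.2) from (b). For general $g$, apply this to $g_n=g\mathbf 1\{|x|\le n\}$, note that $T(g_n)\preceq T(g)$ by (a), and let $n\to\infty$.

*Necessity.* Assume (2.2). Let $\mu(A)\le1$, and let $N$ be Poisson with mean $\mu(A)$. For integers $j\ge1$ we have $\mathsf EN^j\le j^j\mu(A)$ and $\mathsf E|\xi|^j\le(cj^p)^j$. Taking $g=\mathbf 1_A$ and $G(y)=|y|^j$ gives, for $s\ge2$,
$$\mathsf P(\Phi(A)\ge s)\le(s-1)^{-j}\,\mathsf EN^j\,\mathsf E|\xi|^j\le\mu(A)\,(cj^{p+1}/s)^j .$$
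For large $s$ choose $j=\lfloor(s/(c\mathrm e))^{1/(p+1)}\rfloor$. For bounded $s$ use $\mathsf P(\Phi(A)\ge1)\le\mu(A)$. This gives (R) for every $\alpha<1/(p+1)$. □

**Remark 1:** With $\kappa=\mathsf E\xi^2$, (2.2) contains the variance bound
$$\mathsf{Var}\sum_ig(X_i,\Xi_i)\le\kappa\int g^2\,\mathrm d\mu .\tag{2.11}$$

**Remark 2:** Symmetrization and Poissonization are classical tools for empirical processes [21], and randomly shifted dyadic grids are a standard device. The ranking in Lemma 1 adapts the degeneracy ordering of a graph. Dividing by an inclusion probability, as in Lemma 1 and in $H_B$, is the Horvitz-Thompson principle itself. A different comparison of point processes with the Poisson process, without weights and in the directionally convex order, is studied in [3].

## 3 Weak Convergence of Empirical Processes

Put $t_n=\sqrt{\rho_n}$ and
$$a_n(x,K)=\mathbf 1\{\|K\|\le t_n,\ x+K\subseteq W_n\}\frac{|W_n|}{|W_n\ominus\check K|},\qquad Z_n(h)=\frac1{\sqrt{\lambda|W_n|}}\int a_nh\,\mathrm d(\Phi-\mu).$$
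For $0\le t\le\rho_n$, convexity gives
$$(1-t/\rho_n)^d|W_n|\le|W_n\ominus b(o,t)|\le|W_n\oplus b(o,t)|\le(1+t/\rho_n)^d|W_n|.\tag{3.1}$$
In particular, the non-zero values of $a_n$ tend to $1$ uniformly.

The next lemma is of a familiar kind, cf. [9], [16]. We prove it because we need it for the windows (1.2) and without (R). Its moment assumption follows from (R).

**Lemma 4:** *Assume (S) and (1.2), and let $\Psi([0,1)^d)$ have all moments.*

*(i) For bounded measurable $h$, the limit*
$$\sigma^2(h)=\lim_{n\to\infty}\frac1{\lambda|W_n|}\mathsf{Var}\sum_i\mathbf 1_{W_n}(X_i)h(\Xi_i)$$
*exists and does not depend on the windows. Moreover $\mathsf{Var}\,Z_n(h)\to\sigma^2(h)$ and $Z_n(h)\Rightarrow\mathcal N(0,\sigma^2(h))$.*

*(ii) Let $H\in L^{3/2}(Q)$. There are random variables $\beta_n\to1$ in probability such that, with probability tending to one, $Y_n(h)=\beta_n(Z_n(h)+o(1))$ uniformly over all $h$ with $Qh=0$ and $|h|\le H$.*

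**Proof:** Let $g(x,K,r)$ be bounded, with bounded support in $x$. Let $g_v$ be the supremum of $|g|$ over $x\in v+[0,1)^d$, $v\in\mathbb Z^d$. Split $\int g\,\mathrm d\Phi^*$ according to the value $j=j(z)$. For fixed $j$, the contributions of unit cubes more than $c2^j$ apart are independent.

Let $N_j$ count the points with $j(z)=j$ and germ in $[0,1)^d$. Then $\mathsf EN_j^2\le(\mathsf E\Psi([0,1)^d)^3\,\mathsf EN_j)^{1/2}$, which decays faster than any power of $2^{-j}$. If $g$ vanishes for $j(z)<J$, we obtain
$$\Big(\mathsf{Var}\int g\,\mathrm d\Phi^*\Big)^{1/2}\le c\sum_{j\ge J}(2^{jd}\,\mathsf EN_j^2)^{1/2}\Big(\sum_vg_v^2\Big)^{1/2}.\tag{3.2}$$
The series converges, so it suffices to prove (i) for the sums restricted to $j(z)<J$, with $J$ fixed.

Let $\Lambda_n$ be the union of the unit lattice cubes contained in $W_n\ominus b(o,t_n)$. By (3.1), only $o(|W_n|)$ other lattice cubes meet $W_n\oplus b(o,t_n)$. By (3.2), both $a_n$ and $\mathbf 1_{W_n}$ may therefore be replaced by $\mathbf 1_{\Lambda_n}$. What remains is the sum of a stationary field with finite range of dependence and all moments, over lattice sets with negligible boundary. Its normalized variance converges, and the central limit theorem of [4] applies. This proves (i).

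The probability that $W_n$ contains a grain with $\|K\|>t_n$ is at most $\lambda|W_n|Q(\|K\|>t_n)$. By (S) and (1.2), $Q(\|K\|>t_n)$ decays faster than any power of $|W_n|^{-1}$. If there is no such grain, $\hat\lambda_n>0$ and $Qh=0$, then
$$Y_n(h)=\beta_n\Big(Z_n(h)-\sqrt{\lambda|W_n|}\;Q(h\mathbf 1\{\|K\|>t_n\})\Big),\qquad\beta_n=\frac{\sqrt{\lambda\Psi(W_n)/|W_n|}}{\hat\lambda_n}.$$
By Hölder's inequality the subtracted term is $o(1)$, uniformly over $|h|\le H$. Part (i) with $h=1$ shows that $\hat\lambda_n$ and $\Psi(W_n)/|W_n|$ tend to $\lambda$ in probability. This proves (ii). □

A class $\mathcal F\subseteq L^2(Q)$ is *$Q$-Donsker* if the empirical process of i.i.d. grains with law $Q$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian limit [21]. We take $\mathcal F$ countable to avoid questions of measurability. We need the following known facts, see [21], Section 2.3 and the proof of Theorem 2.9.2.

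**Proposition 1:** *Let $\mathcal F$ be a countable $Q$-Donsker class of centred functions. Then $\mathcal F$ is totally bounded in $L^2(Q)$, and $\sup_{h\in\mathcal F}|h|\in L^{3/2}(Q)$. Put $\mathcal F_\tau=\{h-h':h,h'\in\mathcal F,\ Q(h-h')^2\le\tau^2\}$. For i.i.d. $K_i$ with law $Q$ and independent multipliers (2.1), the numbers*
$$e_N(\tau)=\mathsf E\sup_{h\in\mathcal F_\tau}\Big|N^{-1/2}\sum_{i\le N}\xi_ih(K_i)\Big|$$
*are bounded in $N$ and satisfy $\lim_{\tau\downarrow0}\limsup_Ne_N(\tau)=0$.*

**Theorem 2:** *Assume (S), (R) and (1.2). Then $\sigma^2$ extends continuously to a quadratic form on $L^2(Q)$ with $\sigma^2(h)\le\kappa\,Qh^2$. For every countable $Q$-Donsker class $\mathcal F$,*
$$Y_n\Longrightarrow Y\quad\text{in }\ell^\infty(\mathcal F),$$
*where $Y$ is a tight centred Gaussian process whose covariance is the bilinear form associated with $h\mapsto\sigma^2(h-Qh)$. In particular, $Y_n(h)\Rightarrow\mathcal N(0,\sigma^2(h-Qh))$ for every $h\in L^2(Q)$.*

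**Proof:** By (2.11) and (3.1), $\mathsf{Var}\,Z_n(h)\le(\kappa+o(1))Qh^2$ uniformly in $h$. Approximation by bounded functions extends $\sigma^2$, and the convergence of $Z_n(h)$ in Lemma 4(i), to all $h\in L^2(Q)$. Since $Z_n$ is linear, its finite-dimensional distributions converge.

We may assume that the functions in $\mathcal F$ are centred. Apply (2.2) to $g=(a_nh_1,\dots,a_nh_m)$ with $h_1,\dots,h_m\in\mathcal F_\tau$, taking the maximum norm for $G$. Monotone convergence gives
$$\mathsf E\sup_{h\in\mathcal F_\tau}|Z_n(h)|\le\frac1{\sqrt{\lambda|W_n|}}\,\mathsf E\sup_{h\in\mathcal F_\tau}\Big|\sum_i\xi_i\,a_n(X_i',\Xi_i')\,h(\Xi_i')\Big| .$$
For large $n$ we have $a_n\le2$. The grains $\Xi_i'$ with $a_n(X_i',\Xi_i')\ne0$ form a Poisson process with intensity measure at most $\lambda|W_n|Q$. By (d), the right-hand side is at most
$$2(\lambda|W_n|)^{-1/2}\,\mathsf E[\sqrt N\,e_N(\tau)],$$
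where $N$ is Poisson with mean $\lambda|W_n|$. By Proposition 1 this tends to zero as $n\to\infty$ and then $\tau\downarrow0$.

Thus $Z_n$ is asymptotically equicontinuous on the totally bounded set $\mathcal F$, and it converges weakly to a tight limit ([21], Section 1.5). Lemma 4(ii) transfers the convergence to $Y_n$. □

**Remark 3:** Theorem 2 does not contain the limit theorem of [12], where the germs need not come from a Poisson process. The two results relax different assumptions.

## 4 Kolmogorov-Smirnov Test

Let $f:\mathcal K'\to\mathbb R^m$ be measurable. Put $F(t)=Q(f\le t)$ and $\hat F_n(t)=\hat Q_n\mathbf 1\{f\le t\}$. Let $\mathsf K$ be the Kolmogorov distribution function, that is, the distribution function of $\sup|W^o|$ for a Brownian bridge $W^o$.

**Corollary:** *Assume (S), (R) and (1.2). Then $\sqrt{\Psi(W_n)}(\hat F_n-F)$ converges weakly in $\ell^\infty(\mathbb R^m)$ to a centred Gaussian process. For $m=1$, every measurable $f$ and every $x>0$,*
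$$\limsup_{n\to\infty}\mathsf P\Big(\sqrt{\Psi(W_n)/\kappa}\;\sup_t|\hat F_n(t)-F(t)|\ge x\Big)\le1-\mathsf K(x).$$

**Proof:** The indicators $\mathbf 1\{f\le t\}$, $t\in\mathbb Q^m$, form a Donsker class for every $Q$. Restriction to $\mathbb Q^m$ maps the bounded functions that are continuous from above isometrically onto a closed subspace of $\ell^\infty(\mathbb Q^m)$. Hence the first assertion follows from Theorem 2.

For $m=1$, each covariance matrix of the limit $Y$ is dominated, in the positive semidefinite order, by that of $\sqrt\kappa\,W^o(F(\cdot))$. Anderson's inequality [1] states that such domination can only increase the probability of a symmetric convex set. Therefore $\mathsf P(\sup|Y|>\sqrt\kappa\,x)\le1-\mathsf K(x)$. The continuity of $\mathsf K$ and the portmanteau theorem finish the proof. □

So the classical test remains asymptotically valid once the sample size is divided by a constant. This constant depends on the model, but not on the characteristic or its distribution.

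**Remark 4:** The variance bound in Theorem 2 does not hold with $\kappa=1$ in general. Take the planar Poisson-Voronoi tessellation with $\lambda=1$, and let $h$ be the area. Then $\sigma^2(h)=0$ by [13], so $\sigma^2(h-Qh)=\sigma^2(1)=1$. On the other hand $Q(h-Qh)^2\approx0.280$ by [10]. Hence $\kappa>3.5$.

## 5 Examples and Concluding Remarks

For Poisson tessellations and the multivariate Mecke formula we refer to [19]. The germ of a Voronoi cell is its nucleus, and the germ of a Delaunay simplex is its circumcentre. For both tessellations we scale $\eta$ to intensity one.

**Theorem 3:** *The following models satisfy (S) and (R), and hence (2.2), Theorem 2 and the Corollary apply to them:*

1. *random sequential packing, run for a finite time, of i.i.d. uniformly bounded grains;*
2. *the connected components (clumps) of a Boolean model of equal balls, at any intensity below the percolation threshold;*
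3. *the Poisson-Delaunay tessellation of $\mathbb R^d$;*
4. *the Poisson-Voronoi tessellation of $\mathbb R^2$.*

We begin with the tessellations. For $z=(x,K)$ put $R=\|K\|$. As range we take $R$ in the Delaunay case and $2R$ in the Voronoi case. The *zone* of $z$ is the closed ball about $x$ whose radius is the range.

The grain $z$ is present exactly when $\eta$ contains a finite set $P$ and has no point in an open set $U$. Both sets are determined by $z$ and lie in its zone.

- For a simplex, $P$ is the vertex set and $U$ is the open circumball.
- For a Voronoi cell, $P$ consists of $x$ and its mirror images in the facet hyperplanes. The set $U$ is the union of the open balls centred at the vertices and having $x$ on their boundaries.

This description and the well-known bound $Q(R>t)\le c\exp(-t^d/c)$ give (S) in every dimension. By the Mecke formula, under $\mathsf P^z$ we have $\eta=P\cup\eta^z$, where $\eta^z$ is a Poisson process on $\mathbb R^d\setminus U$.

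**Lemma 5:** *Let $z$ be a Delaunay simplex or a planar Voronoi cell. There are at most six balls $b(v_i,r_i)$, with interiors in $U$ and $R/2\le r_i\le R$, that have the following property. Let $D$ be an open ball with centre $v$ and radius $R$ such that $D\cap P=\emptyset$ and $D\not\subseteq U$. Then at least one of the following holds.*

*(i) $D\setminus U$ contains a ball of radius $R/10$.*

*(ii) For some $i$, the distance $\tau=|v-v_i|$ satisfies $0<\tau\le r_i$ and $R\le r_i+\tau$, and $D\setminus U$ contains the sector*
$$\{v_i+re:\ |e|=1,\ \angle(e,v-v_i)\le\pi/6,\ r_i\le r\le r_i+\tau/10\}.\tag{5.1}$$

**Proof:** Take $x=o$ and $R=1$. Whenever $0<\tau\le r_i\le1$, the sector (5.1) lies in $D$, because
$$|v_i+re-v|^2\le r^2-\sqrt3\,r\tau+\tau^2\le(r-\tau/3)^2<r_i^2 .$$
For a simplex we use only the circumball. Then (ii) holds if $\tau\le1$. If $\tau>1$, then $D\setminus U$ contains an open ball of radius $1/2$.

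Now let $K$ be a planar Voronoi cell with support function $h_K$ and vertices $v_i$. Put $r_i=|v_i|\le1$ and $D_i=\operatorname{int}b(v_i,r_i)$, and let $C_i$ be the normal cone of $K$ at $v_i$. Then
$$U=\{y:|y|^2<2h_K(y)\},\qquad U\cap C_i=D_i\cap C_i .$$
The arc $\gamma_i=(\partial D_i\cap C_i)\setminus\{o\}$ avoids $U$, and its endpoints belong to $P$. Its central angle is twice the opening angle of $C_i$. We select the vertices whose cones have opening angle at least $\pi/3$ and for which $r_i\ge1/2$. There are at most six of them. Note that $|v|\ge1$, since $o\notin D$.

Suppose that $v\notin U$. Then $h_K(v/|v|)\le|v|/2$. For $y$ within distance $1/10$ of $v+v/(2|v|)$ we get
$$2h_K(y)\le|v|(|v|+\tfrac12)+\tfrac15<(|v|+\tfrac25)^2\le|y|^2 .$$
All such $y$ lie in $D\setminus U$, so (i) holds.

Suppose that $v\in U$. Move along a segment from $v$ to a point of $D\setminus U$, and let $y$ be the first point outside $U$. As $y\notin P$, it is an inner point of some arc $\gamma_i$. The connected set $D\cap\partial D_i$ contains $y$ and avoids the endpoints of $\gamma_i$. It is therefore contained in $\gamma_i$ and disjoint from $U$. Thus $[v,y)\subseteq D\cap U$ does not meet $\partial D_i$. Near $y$ this segment lies in $U\cap C_i\subseteq D_i$, so $v\in D_i$.

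It follows that $\tau<r_i$ and $1\le|v|\le r_i+\tau<2r_i$. Also $\tau>0$, since otherwise $D=D_i\subseteq U$. If $\angle(e,v-v_i)\le\pi/3$, then
$$|v_i+r_ie-v|^2\le r_i^2-r_i\tau+\tau^2<1,$$
so $v_i+r_ie\in\gamma_i$. Hence $C_i$ has opening angle at least $\pi/3$, and $v_i$ was selected.

Each bounding line of $C_i$ passes through two points of $\partial D_i$ whose directions from $v_i$ make an angle of at least $\pi/3$ with $v-v_i$. The distance from a point of a circle to the line through two other points of it equals the product of its distances to them, divided by the diameter. So for $\angle(e,v-v_i)\le\pi/6$, the point $v_i+r_ie$ has distance at least $2r_i\sin^2(\pi/12)>r_i/10$ from both lines. The sector (5.1) therefore lies in $C_i\setminus D_i$, which avoids $U$. □

Let $M(z)$ count the points of $\eta^z$ that are vertices (Delaunay) or nuclei (Voronoi) of a grain $z'=(x',K')$ with $\|K'\|\ge R$ whose zone meets that of $z$.

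**Lemma 6:** *In models 3 and 4, $\mathsf P^z(M(z)>t)\le c\,\mathrm e^{-t/c}$ uniformly in $z$.*

**Proof:** Each counted point lies on the boundary of an open ball free of $\eta$, of radius $R'\ge R$ and contained in $b(x,6R')$. Let $R^*$ be the supremum of these radii.

Let $u\ge\max(8R,1)$, so that $U\subseteq b(x,u/4)$. A ball as above with $u<R'\le2u$ contains one of boundedly many fixed balls of radius $u/2$. Each of these has volume at least $u^d/c$ outside $U$. Summing over dyadic scales gives
$$\mathsf P^z(R^*>u)\le c\exp(-u^d/c).$$

Define $u_t$ by $|b(o,6u_t)|=t/2$. We may assume that $u_t\ge1$. If $u_t\ge8R$, then $M(z)\le\eta^z(b(x,6u_t))$ on $\{R^*\le u_t\}$, and the Poisson tail bound proves the claim.

Otherwise $R^d\ge t/c$. Except with probability $c\,\mathrm e^{-t/c}$, we then have $R^*\le8R$, and $b(x,48R)\setminus U$ contains no ball of radius $R/10$ free of $\eta^z$. For each counted point, shrink its ball to a ball $D$ of radius $R$, keeping the point on the boundary. Almost surely the point is not in the closure of $U$, so $D\not\subseteq U$. Thus Lemma 5(ii) applies.

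Fix finitely many spherical caps of angular radius $\pi/12$ such that every cap of angular radius $\pi/6$ contains one of them. Let $s>0$. If $\tau\ge sR^{1-d}$ for some counted point, then one of boundedly many fixed sectors is free of $\eta^z$, is disjoint from $U$ and has volume at least $s/c$. This has probability at most $c\,\mathrm e^{-s/c}$. In the remaining case all counted points $y$ lie in the shells
$$r_i\le|y-v_i|\le r_i+2\min(R,sR^{1-d}),$$
whose total volume is at most $Cs$. Choose $s=t/(2C)$ and use the Poisson tail bound again. □

**Proof of Theorem 3:** *Models 3 and 4.* Let $\mu(A)\le1$ and $s\in\mathbb N$. Suppose that $\Phi(A)\ge s$ and that $M(z)\le t$ for all $z\in\Phi\cap A$. Take $s$ of these grains and join two of them when their zones meet. Charge each edge to an endpoint with the smaller value of $\|K\|$.

Put $\Delta=(t+d+1)^{d+1}$. A simplex is charged at most $\Delta$ times. A Voronoi cell is charged at most $t$ times by cells that are not its neighbours, and by planarity at most $3s$ edges join neighbours. In both cases there are at most $s\Delta$ edges.

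By Turán's theorem, at least $j=\lceil s/(2\Delta+1)\rceil$ of the grains have pairwise disjoint zones. By the Mecke formula, the $j$-th factorial moment measure of $\Phi$ equals $\mu^j$ on tuples with pairwise disjoint zones. Together with Lemma 6, this gives
$$\mathsf P(\Phi(A)\ge s)\le c\,\mu(A)\,\mathrm e^{-t/c}+\mu(A)^j/j!\,.\tag{5.2}$$
The choice $t=s^{1/(2d+2)}$ proves (R).

*Model 2.* Let the balls have diameter one. Take the lexicographically smallest centre of a clump as germ, and $\|K\|+1$ as range. Below the percolation threshold, the diameter of the clump of a typical ball has an exponential tail ([15], Chapters 2 and 3). This gives (S).

Given a clump $z$, the other centres form a Poisson process outside a fixed neighbourhood of it. They can be coupled as a subset of a stationary process of the same intensity. Let $M(z)$ now count the other clumps of at least the same range whose zones meet that of $z$. Such a clump with range in $(u,2u]$ has its germ in $b(x,4u)$. Hence the probability that one of them has range above $u\ge1$ is at most $c\,\mathrm e^{-u/c}$. If none has, all their germs lie in $b(x,2u)$. Taking $u=t^{1/d}/C$ gives $\mathsf P^z(M(z)>t)\le c\exp(-t^{1/d}/c)$. The argument for (5.2) now proves (R).

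*Model 1.* Proposals with $\|K\|\le1$ arrive at unit rate in $\mathbb R^d\times[0,u_0]$. A proposal is accepted if it meets no grain accepted earlier. Consider chains of proposals that start at the given one, go backwards in time, and have spatial steps of length at most $2$. As range take $3$ plus the largest distance reached by such a chain, cf. [17]. The expected number of chains with $j$ steps is at most $(u_0|b(o,2)|)^j/j!$, which gives (S).

Whatever its grain, a proposal is accepted with probability at least $p_0=\exp(-u_0|b(o,2)|)$. So $\Phi(A)$ is bounded by a Poisson variable with mean at most $\mu(A)/p_0$, which gives (R). □

The restriction to the plane in model 4 cannot be removed.

**Theorem 4:** *For the Poisson-Voronoi tessellation of $\mathbb R^d$, $d\ge3$, with the nuclei as germs, and for any windows satisfying (1.2), there is $h\in L^2(Q)$ such that $(Y_n(h))_{n\ge1}$ is not tight. In particular, (R) and (2.2) fail although (S) holds.*

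**Proof:** Fix $k\ge3$. Following [7], we use the points $(u,u^2,u^3,0,\dots,0)$, $u=1,\dots,k$. Along this curve, the functions $|y|^2-\langle w,y\rangle-w_0$ give all polynomials of the form $u^6+u^4+(\text{degree}\le3)$. For $i\ne j$, one such polynomial is
$$(u-i)^2(u-j)^2\big(u^2+2(i+j)u+1+3(i+j)^2-2ij\big).$$
It is positive for all $u>0$ other than $i,j$. So any two of the $k$ points lie on a sphere that has all the others strictly outside.

This property survives small perturbations. Let $\mathcal O$ be the family of all translates of sufficiently small perturbations of this set. Choose $L$ so that each $S\in\mathcal O$ has diameter at most $L$, and so that the balls bounded by its spheres lie within distance $L$ of $S$.

For $\tau>0$, call a $k$-subset of $\eta$ a *group* if it belongs to $\tau\mathcal O$. The mean number of groups containing the typical nucleus is $m_\tau=m_1\tau^{d(k-1)}$, with $0<m_1<\infty$. Fix $t$ with $kQ(\|K\|>t)\le1/4$. Let $h_\tau$ be the indicator of the cells $K$ with $\|K\|\le t$ for which $o$ and some $k-1$ of its mirror images in the facet hyperplanes form a set in $\tau\mathcal O$. Then $Qh_\tau\le m_\tau$.

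Call a group *good* if no other nucleus lies within distance $\tau L$ of it and all its cells satisfy $\|K\|\le t$. Adding nuclei only shrinks cells. So by the Mecke formula a given group is good with probability at least $1/2$ when $\tau$ is small. Distinct good groups are disjoint, and $h_\tau=1$ on all $k$ cells of a good group.

The second factorial moment measure factorizes on disjoint zones. With $\mathsf E^o$ denoting the Palm expectation and $\Xi_o$ the cell of the origin, we get
$$\sigma^2(h_\tau)=\mathsf E^o\Big[h_\tau(\Xi_o)\sum_{|X_i|\le4t}h_\tau(\Xi_i)\Big]-|b(o,4t)|(Qh_\tau)^2\ge\tfrac k2m_\tau-|b(o,4t)|\,m_\tau^2 .$$
Moreover $\sigma(h_\tau-Qh_\tau)\ge\sigma(h_\tau)-m_\tau\sigma(1)$. Letting $\tau\downarrow0$ and then $k\to\infty$ shows that
$$\sup\{\sigma^2(h-Qh)/Qh^2:\ h\text{ bounded},\ Qh^2>0\}=\infty .\tag{5.3}$$

Since $\mathsf E[\hat\lambda_n\hat Q_n|h|]\le\lambda Q|h|$, each $Y_n$ is a continuous linear map from $L^2(Q)$ to the space of random variables with convergence in probability. Suppose that $(Y_n(h))_n$ were tight for every $h$. By the Banach-Steinhaus theorem ([18], Theorem 2.6), the maps $Y_n$ would be equicontinuous. So there would be $\theta>0$ with $\mathsf P(|Y_n(h)|>1)\le1/2$ for all $n$ whenever $Qh^2\le\theta$. For bounded $h$, however, Lemma 4 gives $Y_n(h)\Rightarrow\mathcal N(0,\sigma^2(h-Qh))$. This contradicts (5.3). □

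Groups of rare cells have been studied before for particular characteristics, in the extreme value theory of tessellations [5], [6]. Theorems 1 and 2 show that, under (S), a uniform bound on such groups also governs Gaussian fluctuations over arbitrary countable Donsker classes.

Three limitations remain. The proof gives no numerically useful value of $\kappa$, so in practice the critical values must still be simulated or estimated. The function in Theorem 4 may depend on the position of the nucleus within the cell, and we do not know whether a translation invariant example exists. Finally, hypotheses with estimated parameters are not treated here.

## References

[1] T.W. Anderson (1955): The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* **6**, 170–176.

[2] C. Bhattacharjee, A. Gusakova, C. Hirsch (2026): Functional central limit theorems for Laguerre tessellations, arXiv:2610.06372.

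[3] B. Błaszczyszyn, D. Yogeshwaran (2009): Directionally convex ordering of random measures, shot noise fields, and some applications to wireless communications, *Adv. Appl. Probab.* **41**, 623–646.

[4] E. Bolthausen (1982): On the central limit theorem for stationary mixing random fields, *Ann. Probab.* **10**, 1047–1050.

[5] N. Chenavier (2014): A general study of extremes of stationary tessellations with examples, *Stochastic Process. Appl.* **124**, 2917–2953.

[6] N. Chenavier, C.Y. Robert (2018): Cluster size distributions of extreme values for the Poisson-Voronoi tessellation, *Ann. Appl. Probab.* **28**, 3291–3323.

[7] A.K. Dewdney, J.K. Vranch (1977): A convex partition of $R^3$ with applications to Crum's problem and Knuth's post-office problem, *Utilitas Math.* **12**, 193–199.

[8] P. Doukhan, P. Massart, E. Rio (1995): Invariance principles for absolutely regular empirical processes, *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 393–427.

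[9] D. Flimmel, Z. Pawlas, J.E. Yukich (2020): Limit theory for unbiased and consistent estimators of statistics of random tessellations, *J. Appl. Probab.* **57**, 679–702.

[10] E.N. Gilbert (1962): Random subdivisions of space into crystals, *Ann. Math. Statist.* **33**, 958–972.

[11] L. Heinrich, S. Lück, V. Schmidt (2014): Asymptotic goodness-of-fit tests for the Palm mark distribution of stationary point processes with correlated marks, *Bernoulli* **20**, 1673–1697.

[12] L. Heinrich, Z. Pawlas: Asymptotic properties of Horvitz-Thompson type empirical distribution functions in germ-grain models and their applications, preprint.

[13] M. Heveling, M. Reitzner (2009): Poisson-Voronoi approximation, *Ann. Appl. Probab.* **19**, 719–736.

[14] J. Krebs (2021): On the Bahadur representation of sample quantiles for score functionals, arXiv:2105.06500.

[15] R. Meester, R. Roy (1996): *Continuum Percolation*, Cambridge University Press, Cambridge.

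[16] M.D. Penrose (2007): Gaussian limits for random geometric measures, *Electron. J. Probab.* **12**, 989–1035.

[17] M.D. Penrose, J.E. Yukich (2002): Limit theory for random sequential packing and deposition, *Ann. Appl. Probab.* **12**, 272–301.

[18] W. Rudin (1991): *Functional Analysis* (2nd Edition), McGraw-Hill, New York.

[19] R. Schneider, W. Weil (2008): *Stochastic and Integral Geometry*, Springer-Verlag, Berlin.

[20] T. Trauthwein (2022): Quantitative CLTs on the Poisson space via Skorohod estimates and $p$-Poincaré inequalities, arXiv:2212.03782.

[21] A.W. van der Vaart, J.A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer-Verlag, New York.
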